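# Classification of Overlapping Classes Using Class Covers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-class classification from a dissimilarity matrix when the classes overlap and no triangle inequality is assumed. Let $\gamma$ be the expected number of balls that class covers would need if the training observations carried their Bayes labels, the two covers being allowed to overlap where the label is ambiguous. From the noisy labels, in time nearly linear in the size of the matrix, we construct a classifier with expected excess error $O(\gamma(\log n/n)^\theta)$. Here $\theta\in[1/2,1]$ is determined by a Tsybakov noise condition, and $\theta=1/2$ requires no condition. For $2\le\gamma\le\sqrt n$ the minimax rate is $(\gamma\log n/n)^\theta$, so the classifier is optimal under bounded noise ($\theta=1$). For $\theta<1$ and $\gamma$ a small power of $n$, no algorithm making polynomially many statistical queries can lower the exponent of $\gamma$ in our bound. Finally, for a Borel dissimilarity on a standard Borel space, a variant of the classifier attains in the limit the smallest error of any rule that sees only dissimilarities and labels. We characterize the dissimilarities for which this is always the Bayes error.

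**Keywords:** Classification; Class cover; Domination number; Label noise; Statistical query; Universal consistency.

## 1. Introduction

An observation $X$ takes values in a set $\mathcal X$ and has a label $Y\in\{-1,1\}$. Observations can be compared only through a dissimilarity $\rho$. From independent training pairs we wish to build, quickly, a classifier $g$ which has few prototypes and whose probability of misclassification $L(g)$ is near the Bayes error $L^*$.

Priebe, Marchette, DeVinney and Socolinsky (2003) proposed covering each class by balls whose centers form a small dominating set in a *class cover catch digraph* (*cccd*). They proved consistency for strictly separable classes and a distance function satisfying a continuity condition. They left overlapping classes open, and noted that consistency can fail for a general dissimilarity.

Overlap changes the problem, because label noise breaks pure covers into small pieces even when the Bayes regions are simple. The meaningful complexity is then the domination number for the *Bayes* labels, which are not observed. We ask how well an efficient method can do when this number is small, and for which dissimilarities $L^*$ can be reached at all.

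Our classifier puts weights on all balls determined by part of the training data, updates them in one pass, and samples an ordered list of balls. An observation receives the label of the first listed ball that contains it.

Several lines of work are related. Marchand and Shawe-Taylor (2002) and Gottlieb, Sharabi and Weiss (2023) give compression bounds for covers fitted to the observed labels. Gottlieb and Kontorovich (2015) give margin bounds without the triangle inequality, and Duin and Pekalska (2016) study non-metric dissimilarities for classes that do not overlap. Hanneke et al. (2021) and Györfi and Weiss (2021) obtain universal consistency in separable metric spaces. Under bounded noise, Diakonikolas, Gouleakis and Tzamos (2019) learn halfspaces, and hence unions of given sets, with error near the largest noise rate, which may be far above $L^*$. Reaching $L^*$ for such unions is hard for statistical queries (Feldman 2011; Chen et al. 2020).

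Our weight update is that of "specialist" or "sleeping" experts (Freund et al. 1997; Blum and Mansour 2007), with the second-order analysis of Cesa-Bianchi, Mansour and Stoltz (2007) and Gaillard, Stoltz and van Erven (2014). Tosh and Hsu (2022) use such experts to compete on many overlapping groups at once. We combine this update with the doubling step of Littlestone (1988) and Alon et al. (2009). Covers of *both* classes then turn a guarantee for each ball into a guarantee relative to $L^*$, with few prototypes.

Theorem 1 bounds the excess error by the Bayes domination number, for every dissimilarity and distribution. Theorem 2 determines when consistency from a dissimilarity matrix is possible. Theorems 3 and 4 show in what sense the rate is optimal. With the noise condition fixed and covers of $k$ balls, as defined in Section 4, the rates are as follows.

| Procedure | Expected excess error |
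|---|---|
| Our classifier, nearly quadratic time | $O\big(k(\log n/n)^\theta\big)$ |
| Best classifier, for $2\le k\le\sqrt n$ | of order $(k\log n/n)^\theta$ in the worst case |
| At most $\exp(k^{\eta/4})$ statistical queries, for $\theta<1$, fixed $\eta\in(0,1)$ and $k$ a small power of $n$ | at least $k^{1-\eta}n^{-\theta}$ in the worst case |

### 1.1 Notation

A dissimilarity is a symmetric measurable function $\rho:\mathcal X^2\to[0,\infty)$ which vanishes exactly on the diagonal. We write $B(x,r)=\{z:\rho(x,z)<r\}$ for $0\le r\le\infty$.

Let $P$ be the law of $(X,Y)$, let $\mu$ be the law of $X$, and let $m(x)=E[Y\mid X=x]$. The Bayes classifier is $g^*=\operatorname{sign}m$, with $\operatorname{sign}0=1$. The excess error is
$$\mathcal E(g):=L(g)-L^*=\int_{\{g\ne g^*\}}|m|\,d\mu .$$
There are $3n$ i.i.d. training pairs $(X_i,Y_i)$, with $n\ge4$, split into three consecutive blocks of size $n$. Logarithms are natural. Before Section 4, $C$ denotes an absolute constant.

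For $0<\tau\le1$, put
$$\omega(\tau)=\tau\,\mu\{|m|\le\tau\},\qquad \varepsilon_n(\tau)=\frac{\log n}{n\tau}+\omega(\tau).$$
The noise condition of Mammen and Tsybakov (1999), with $0<h\le1/2$ and $0\le\kappa\le\infty$, is
$$\mu\{|m|\le t\}\le(t/h)^\kappa\quad\text{for all }t>0. \tag{N}$$
It is vacuous for $\kappa=0$. For $\kappa=\infty$ it means that $|m|\ge h$ almost surely, which is bounded noise. Set
$$\theta=\frac{1+\kappa}{2+\kappa},\qquad \tau_n=\frac h2\Big(\frac{\log n}{n}\Big)^{1/(2+\kappa)},$$
reading exponents as limits when $\kappa=\infty$. Under (N),
$$\varepsilon_n(\tau_n)\le\frac3h\Big(\frac{\log n}n\Big)^\theta,\qquad n\tau_n\varepsilon_n(\tau_n)\le\frac32\log n. \tag{1}$$

## 2. Class Cover Catch Digraphs

### 2.1 Digraphs

Fix $\ell\le n$ and a tolerance $\tau\ge0$. For $i\le\ell$ and a class $s\in\{-1,1\}$, let
$$r(X_i,s)=\min\{\rho(X_i,X_j):j\le\ell,\ s\,m(X_j)<-\tau\},$$
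where $\min\emptyset=\infty$. The digraph $D_s$ has an arc from $X_i$ to each $X_j\in B(X_i,r(X_i,s))$ with $j\le \ell$. A ball for class $s$ thus avoids the observations at which the other class has an advantage greater than $\tau$.

A *labelled ball* is a pair $e=(B_e,s_e)$. A *cover* is a family of labelled balls $(B(X_i,r(X_i,s)),s)$ whose union contains $X_1,\dots,X_\ell$. The *Bayes domination number* $\gamma_\ell(\tau)$ is the smallest size of a cover.

We have $1\le\gamma_\ell(\tau)\le\gamma_\ell(0)\le\ell$. If $\mu\{m=0\}=0$, then $\gamma_\ell(0)$ is almost surely the sum of the domination numbers of the two ordinary *cccd*s for the labels $g^*(X_i)$. Our classifiers never compute these digraphs.

### 2.2 Dominating Sets

Let $\mathcal D$ consist of the labelled balls $(B(X_i,\rho(X_i,X_j)),s)$ and $(B(X_i,\infty),s)$, for $i,j\le n$ and $s=\pm1$. Members with different indices are counted separately. Then $|\mathcal D|=2n(n+1)\le n^3$, and $\mathcal D$ contains every cover.

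For $\mathcal C\subset\mathcal D$ and $e\in\mathcal D$, define the uncovered mass and the contamination by
$$\alpha(\mathcal C)=\mu\Big(\mathcal X\setminus\bigcup_{e\in\mathcal C}B_e\Big),\qquad \beta(e)=\int_{B_e\cap\{s_em\le\tau\}}\max(|m|,\tau)\,d\mu .$$
These are population counterparts of the two robustness parameters of Priebe et al. (2003). The compression argument of Littlestone and Warmuth (1986) controls both.

**Lemma 1** *With probability at least $1-3/n^2$, every cover $\mathcal C$ of $X_1,\dots,X_\ell$ satisfies*
$$\alpha(\mathcal C)\le\frac{10|\mathcal C|\log n}{\ell},\qquad \mu(B_e\cap\{s_em<-\tau\})\le\frac{10\log n}{\ell}\quad(e\in\mathcal C).$$

*Proof:* Fix the indices of $k$ members of $\mathcal D$, and let $G$ be a set determined by these members. Consider the event that $\mu(G)>10k\log n/\ell$ but $G$ contains none of $X_1,\dots,X_\ell$. It is impossible if $k>\ell/4$. Otherwise at least $\ell/2$ of these observations are independent of $G$, and its probability is at most $n^{-5k}$.

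There are at most $n^{3k}$ choices of indices. For each $k$, take $G$ to be the complement of the union of the balls. For $k=1$, also take $G=B_e\cap\{s_em<-\tau\}$. The total probability is at most $\sum_{k\ge1}n^{-2k}+n^{-2}\le3/n^2$. ∎

## 3. Classification

### 3.1 Preclassifier

Fix a step size $0<\lambda\le1/4$, and set $w_1(e)=1/|\mathcal D|$. Given weights $w_t$, define
$$W_t(x)=\sum_{e:\,x\in B_e}w_t(e),\qquad v_t(x)=\frac1{W_t(x)}\sum_{e:\,x\in B_e}s_ew_t(e).$$
The preclassifier makes no decision at $x$ if $W_t(x)<1$. Otherwise it reports the vote $v_t(x)\in[-1,1]$.

For $t=1,\dots,n$, let $(x,y)=(X_{n+t},Y_{n+t})$. Balls not containing $x$ keep their weights. For the others, set
$$w_{t+1}(e)=\begin{cases}2w_t(e),&W_t(x)<1,\\[2pt] w_t(e)\big[1+\lambda y(s_e-v_t(x))\big],&W_t(x)\ge1.\end{cases}$$
All weights stay positive. The first update adds less than one to the total weight, and the second preserves it.

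### 3.2 The Ordered Class Cover Classifier

Choose $T$ uniformly from $\{1,\dots,n\}$, and draw independent exponential variables $Z_e$ with rates $w_T(e)$. List the balls with $Z_e\le\log n$ in increasing order of $Z_e$. The classifier $g_\lambda$ assigns to $z$ the label of the first listed ball containing $z$, or $1$ if there is none. Let $|g_\lambda|$ be the length of the list.

Training takes $O(n^2\log n)$ arithmetic operations, comparisons and random draws. To see this, sort the balls with a given center and label by radius. Those containing $x$ form a suffix, and their weights are all multiplied by the same factor. A balanced tree with deferred multiplications supports suffix sums and suffix multiplications in $O(\log n)$ operations.

**Lemma 2** *Condition on the first block. Let $4\lambda\le\tau\le1$ and $\mathcal C\subset\mathcal D$, and put*
$$\Delta=\sum_{e\in\mathcal C}\Big(\frac{\log n}{n\lambda}+\beta(e)\Big).$$
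*Then*
$$E\,\mathcal E(g_\lambda)\le\alpha(\mathcal C)+5\Delta+\frac1n,\qquad E|g_\lambda|\le\big(1+n\alpha(\mathcal C)+8n\lambda\Delta\big)\log n .$$

*Proof:* Put
$$u_t(x)=I\{W_t(x)<1\},\qquad d_t(x)=(1-u_t(x))\,\frac{1-g^*(x)v_t(x)}2 .$$
Let $\bar u(x)$ and $\bar d(x)$ be the averages over $t\le n$ of their expectations, so that $\bar u+\bar d\le1$.

Fix $e$. The total weight never exceeds $n+1$, so
$$\log\frac{w_{n+1}(e)}{w_1(e)}\le\log\big(n^3(n+1)\big)\le5\log n .$$
We bound the expected increment of $\log w_t(e)$ from below, given the past and $X_{n+t}=x\in B_e$. If $u_t(x)=1$, the increment is $\log2$. Otherwise put $b=(1-s_ev_t(x))/2\in[0,1]$, so that the multiplier is $1+2\lambda ys_eb$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the expected increment is at least
$$2\lambda b\,s_em(x)-4\lambda^2b^2\ \ge\ 2\lambda b\,\big(s_em(x)-\tau/2\big).$$
If $s_em(x)>\tau$, then $b=d_t(x)$ and this is at least $\lambda|m(x)|d_t(x)$. In the remaining case it is at least $-3\lambda\max(|m(x)|,\tau)$.

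The observation $X_{n+t}$ is independent of $w_t$. Taking expectations and averaging over $t$ therefore gives
$$\log2\int_{B_e}\bar u\,d\mu+\lambda\int_{B_e\cap\{s_em>\tau\}}|m|\,\bar d\,d\mu\ \le\ \frac{5\log n}n+3\lambda\beta(e). \tag{2}$$

Given $T$ and the weights, the ball containing $z$ with smallest $Z_e$ has label $-g^*(z)$ with probability $(1-g^*(z)v_T(z))/2$. If $W_T(z)\ge1$, that ball is unlisted with probability at most $1/n$. Hence
$$E\,\mathcal E(g_\lambda)\le\int|m|(\bar u+\bar d)\,d\mu+\frac1n .$$
The uncovered set contributes at most $\alpha(\mathcal C)$ to this integral. Each set $B_e\cap\{s_em\le\tau\}$ contributes at most $\beta(e)$. By (2) and $\lambda\le\log2$, each set $B_e\cap\{s_em>\tau\}$ contributes at most $5\log n/(n\lambda)+3\beta(e)$. Summing over $e\in\mathcal C$ proves the first bound.

Ball $e$ is listed with conditional probability at most $w_T(e)\log n$. The expected total weight is at most $1+n\int\bar u\,d\mu$. By (2), $\int\bar u\,d\mu\le\alpha(\mathcal C)+8\lambda\Delta$. This proves the second bound. ∎

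**Theorem 1** *Let $0<\tau\le1$ and $\tau/8\le\lambda\le\tau/4$. For every dissimilarity and every distribution,*
$$E\,\mathcal E(g_\lambda)\le C\min_{\ell\le n}\ E\gamma_\ell(\tau)\Big(\varepsilon_n(\tau)+\frac{\log n}{\ell}\Big), \tag{3}$$
$$E|g_\lambda|\le C\,E\gamma_n(\tau)\;n\tau\varepsilon_n(\tau)\log n .$$
*In particular, under* (N) *and with $\tau=\tau_n$,*
$$E\,\mathcal E(g_\lambda)\le\frac Ch\,E\gamma_n(\tau_n)\Big(\frac{\log n}n\Big)^\theta,\qquad E|g_\lambda|\le C\,E\gamma_n(\tau_n)\log^2n .$$

*Proof:* Apply Lemma 2 to a minimum cover of $X_1,\dots,X_\ell$, taking $\ell=n$ for the bound on the length. On the event of Lemma 1,
$$\alpha(\mathcal C)\le10\gamma_\ell(\tau)\frac{\log n}\ell,\qquad \Delta\le\gamma_\ell(\tau)\Big(8\varepsilon_n(\tau)+\frac{10\log n}\ell\Big).$$
Off that event, the excess error is at most one and the conditional expected length is at most $(n+1)\log n$. Taking expectations gives the first two bounds. The last two follow from (1). ∎

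The choice of $\ell$ matters when covers grow quickly. If $E\gamma_\ell(0)=O(\ell^a)$ for some $a<1$, then $\ell=\lceil n^\theta\rceil$ gives excess error $O(n^{-\theta(1-a)}\log n)$ under (N).

### 3.3 Selecting the Step Size

We use a standard inequality for empirical risk minimization; compare Massart and Nédélec (2006).

**Lemma 3** *Let $\tilde g$ minimize the number of errors on $n$ i.i.d. pairs over a fixed finite family $\mathcal G$. For every $0<\tau\le1$,*
$$E\,\mathcal E(\tilde g)\le2\min_{g\in\mathcal G}\mathcal E(g)+\omega(\tau)+\frac{4\log|\mathcal G|}{n\tau}.$$

*Proof:* Let $F_g=I\{g(X)\ne Y\}-I\{g^*(X)\ne Y\}$, with sample mean $\bar F_g$. Then $EF_g=\mathcal E(g)$ and $EF_g^2\le(\mathcal E(g)+\omega(\tau))/\tau$. From $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain
$$E\exp\Big\{\frac{n\tau}4\big(\mathcal E(g)-\omega(\tau)-2\bar F_g\big)\Big\}\le1 .$$
Sum over $g$, retain the term for $\tilde g$, and apply Jensen's inequality. Finally, $E\bar F_{\tilde g}\le\min_g\mathcal E(g)$. ∎

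Build $g_\lambda$ for $\lambda=2^{-i}$ with $2\le i\le3+\log_2n$, and let $\hat g$ be the one with fewest errors on the third block. This takes $O(n^2\log^2n)$ operations and requires no parameters.

**Corollary** *The classifier $\hat g$ satisfies* (3) *for all $\tau\in(0,1]$ simultaneously.*

*Proof:* The bound is trivial for $\tau<1/n$. Otherwise one of the at most $n$ step sizes lies in $[\tau/8,\tau/4]$. Apply Theorem 1, and Lemma 3 conditionally on the candidates. ∎

### 3.4 Consistency for a General Dissimilarity

A *matrix rule* is a measurable, possibly randomized, rule that sees only the training labels and the dissimilarities among the training and test observations. It may be designed for a particular $\rho$. We enlarge $\mathcal D$ slightly to compete with all such rules.

Enumerate the pairs $(i,j)$ of positive integers so that the $\ell$th pair has $i,j\le\ell$. Let $\mathcal Q_\ell$ be the partition into $2^\ell$ possibly empty cells generated by the first $\ell$ balls $B(X_i,\rho(X_i,X_j))$. Add these cells to $\mathcal D$, with both labels, for all $\ell\le\log_2n$. Call the resulting version of $\hat g$ by the name $\hat g^+$.

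This is a matrix rule. We still have $|\mathcal D|\le n^3$, so Lemma 2 and the Corollary hold unchanged.

Say that $\rho$ has a *Cantor set of twins* if there is a Borel injection $(z,s)\mapsto x_s(z)$ from $\{0,1\}^{\mathbb N}\times\{-1,1\}$ into $\mathcal X$ such that, whenever $z\ne z'$, the value $\rho(x_s(z),x_{s'}(z'))$ does not depend on $s$ or $s'$.

**Theorem 2** *Let $\rho$ be a Borel dissimilarity on a standard Borel space.*

*(a) For every distribution, $EL(\hat g^+)$ converges to the infimum of the expected error over all matrix rules and all sample sizes.*

*(b) This limit equals $L^*$ for every distribution if and only if $\rho$ has no Cantor set of twins. If it has one, there is a distribution with $L^*=0$ for which every matrix rule has expected error $1/2$ at every sample size.*

*Proof:* We identify points that the matrix cannot distinguish, as is done for graph limits (Lovász 2012). Let $G_1,G_2,\dots$ be a countable algebra generating the Borel sets. Put $\tilde\rho=\rho/(1+\rho)$, and define the *profile*
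$$\pi(x)=\Big(\int_{G_l}\tilde\rho(x,x')\,d\mu(x')\Big)_{l\ge1}.$$
Points with equal profiles have equal dissimilarities to $\mu$-almost every point.

Let $U,U'$ each have law $\mu$, have the same profile, and be conditionally independent given it. Let $(V,V')$ be an independent copy of $(U,U')$. Then, almost surely,
$$\rho(U,V)=\rho(U',V)=\rho(U,V')=\rho(U',V'). \tag{4}$$
The first and last terms are conditionally i.i.d. given the two profiles. Hence $\rho(U,V)$ is almost surely a function of those profiles.

It follows that replacing $m$ by $\tilde m=E_\mu[m\mid\pi]$ changes the expected error of no matrix rule. Every such rule therefore has expected error at least the Bayes error $\tilde L$ for $\tilde m$. For (a), it remains to prove that $\hat g^+$ is consistent when $m=\tilde m$.

Extend the first block to an infinite i.i.d. sequence, and let $\mathcal F$ be the $\mu$-completion of the $\sigma$-field generated by all $\mathcal Q_\ell$. Fix $i$ and a rational $r>0$. Let $r_N$ be the least of the values $\rho(X_i,X_j)$, $j\le N$, that is at least $r$, or $\infty$ if there is none. The Glivenko–Cantelli theorem gives
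$$\mu\big(B(X_i,r_N)\setminus B(X_i,r)\big)\to0\quad\text{almost surely.}$$
So every $\rho(X_i,\cdot)$ is almost surely $\mathcal F$-measurable. By the strong law and Fubini's theorem, so is $\pi$: its $l$th coordinate is the $\mu$-almost everywhere limit of $N^{-1}\sum_{i\le N}\tilde\rho(\cdot,X_i)I\{X_i\in G_l\}$.

Write $m_\ell=E_\mu[m\mid\mathcal Q_\ell]$. Martingale convergence and bounded convergence now give $E\int|m-m_\ell|\,d\mu\to0$.

Fix $\ell$, and apply Lemma 2 to the cells of $\mathcal Q_\ell$, labelled by $\operatorname{sign}m_\ell$. Here $\alpha(\mathcal C)=0$ and $\sum_e\beta(e)\le\tau+\int|m-m_\ell|\,d\mu$. Take a step size of order $n^{-1/2}$ and $\tau=4\lambda$. With Lemma 3 this gives
$$\limsup_nE\,\mathcal E(\hat g^+)\le10\,E\int|m-m_\ell|\,d\mu .$$
Letting $\ell\to\infty$ proves (a).

Suppose that $\tilde L>L^*$ for some distribution. Then $m$ is not almost surely a function of $\pi$, so $P[U\ne U']>0$. Let $\nu$ be the law of $(U,U')$ given $U\ne U'$. Relation (4) holds $\nu\times\nu$-almost surely. Its common value cannot be zero, since $U\ne U'$, so the four points are distinct. In particular, $\nu$ has no atoms.

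Mycielski's (1967) theorem, transferred by a Borel isomorphism, states the following. If $\nu$ is an atomless probability on a standard Borel space and $R$ is a Borel relation of full $\nu\times\nu$-measure, then some Borel injection of $\{0,1\}^{\mathbb N}$ sends every two distinct points to a pair in $R$. Applied to (4) on the space of pairs of distinct points, it yields a Cantor set of twins.

Conversely, given such a set, take independent uniform $Z$ and $Y$, and put $X=x_Y(Z)$. Then $L^*=0$. The dissimilarity matrix is almost surely a function of the $Z$'s alone, so the test label is independent of everything the rule sees. ∎

There is no Cantor set of twins if $\mathcal X$ is Polish and each $\rho(x,\cdot)$ is continuous. Otherwise some $x_1(z)$ would be a limit of points $x_1(z_j)$ with $z_j\ne z$, which would give the contradiction
$$\rho(x_{-1}(z),x_1(z))=\lim_j\rho(x_{-1}(z),x_1(z_j))=\lim_j\rho(x_1(z),x_1(z_j))=0.$$

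Positive probability of all balls, which is the continuity condition of Priebe et al. (2003), does not suffice without the triangle inequality. On $[0,1]\times\{-1,1\}$ with the uniform law, let $\rho$ be $|z-z'|$ for $z\ne z'$ and $I\{s\ne s'\}$ for $z=z'$. Every ball of positive radius has positive probability, yet there is a Cantor set of twins.

## 4. Examples and Lower Bounds

Fix $h$ and $\kappa$. Constants may now depend on them. Let $\mathcal P_n(k)$ be the class of problems $(\mathcal X,\rho,P)$ which satisfy (N) and
$$P[\gamma_n(\tau_n)>k]\le1/n .$$
On this class $E\gamma_n(\tau_n)\le k+1$, and hence $E\,\mathcal E(\hat g)\le Ck(\log n/n)^\theta$.

All three examples use one construction. The space consists of a finite set $\Omega$ and finitely many *centers*. Each center $c$ has a sign, which is its deterministic label, and a subset of $\Omega$. Put $\rho=1$ between a center and the members of its subset, and between distinct centers of the same sign. Put $\rho=2$ for all other distinct pairs.

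This is a metric, and $B(c,2)$ consists of the subset of $c$ and the centers of its sign. The mass not given to $\Omega$ is at least $1/2$ and is divided equally among the centers.

### 4.1 Example 1: The Minimax Rate

**Theorem 3** *For large $n$ and $2\le k\le\sqrt n$, the minimax expected excess error over $\mathcal P_n(k)$ lies between two positive constant multiples of $(k\log n/n)^\theta$. In particular, $\hat g$ is minimax optimal in this range, up to a constant, when $\kappa=\infty$.*

*Proof:* For the upper bound, minimize the error on the second block over all lists of at most $k$ balls from $\mathcal D$. There are at most $n^{4k}$ lists. By Lemma 1, with probability at least $1-2/n$ a minimum cover gives such a list with excess error at most $\omega(\tau_n)+20k\log n/n$. Apply Lemma 3 with $\tau=(h/2)(k\log n/n)^{1/(2+\kappa)}$.

The lower bound uses Assouad's method. Let $\Omega$ consist of $\lfloor k/2\rfloor$ groups of $\lfloor(\log_2n)/4\rfloor$ points, and write $V=|\Omega|$. For each subset of each group, include one center of each sign. There are at most $n^{3/4}$ centers, so all occur in the first block with probability at least $1-1/n$. For every labelling of $\Omega$, two pure balls per group then cover the space.

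Give each point of $\Omega$ mass $p$ and $m=\pm t$, where
$$Vp=\tfrac12(V/n)^{\kappa/(2+\kappa)},\qquad t=h(V/n)^{1/(2+\kappa)} .$$
Every choice of signs gives a problem in $\mathcal P_n(k)$.

Changing one sign moves the law of one pair by squared Hellinger distance at most $2pt^2$. It therefore moves the law of the sample by total variation at most $\sqrt{6npt^2}\le\sqrt3/2$. Under uniformly random signs, any classifier misses each sign with probability at least $(1-\sqrt3/2)/2$, and each miss costs $pt$. Finally, $Vpt=(h/2)(V/n)^\theta$ and $V$ has order $k\log n$. ∎

### 4.2 Example 2: The Cost of Efficiency

The classifier in Theorem 3 uses exhaustive search. To study efficient methods we use the statistical query model of Feldman et al. (2017). An algorithm submits functions $\phi:\mathcal X\times\{-1,1\}\to[0,1]$. An *admissible answer* is any number within
$$\max\Big\{\frac1{3n},\sqrt{\frac{p(1-p)}{3n}}\Big\}$$
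of $p=P\phi$. This is the accuracy associated with $3n$ observations. The algorithm may be adaptive and randomized, may know the family of distributions, and may compute without limit. Its error is measured under the worst admissible answers.

**Theorem 4** *Let $\kappa<\infty$ and $0<\eta<1$. There is $a_0>0$ such that the following holds for each $a\in(0,a_0)$, all large $n$, and $k=2\lceil n^a\rceil$. There is a family of problems in $\mathcal P_n(k)$, on one finite metric space, such that every algorithm making at most $\exp(k^{\eta/4})$ queries has*
$$E\,\mathcal E(g)\ge k^{1-\eta}n^{-\theta}$$
*on some member of the family.*

For $\eta<1-\theta$, this exceeds the minimax rate by a power of $n$. We use a form of the average correlation method of Feldman et al. (2017).

**Lemma 4** *Let $P_0$ and $P_K\ll P_0$ be distributions on a finite set, where the index $K$ is random. For an independent copy $K'$, put*
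$$\chi(K,K')=\sum\frac{(P_K-P_0)(P_{K'}-P_0)}{P_0}.$$
*Suppose that $E\big(\chi-\frac1{12n}\big)_+\le\frac{\xi^2}{12n}$. Then, for each $\phi$, the answer $P_0\phi$ is admissible for $P_K$ with probability at least $1-2\xi$.*

*Proof:* Write $p_0=P_0\phi$, $p=P_K\phi$ and $v=\operatorname{Var}_{P_0}\phi$. If $p_0$ is inadmissible, then
$$v\le p_0(1-p_0)\le p(1-p)+|p-p_0|<6n(p-p_0)^2 .$$
Let $\mathcal A$ be the set of $K$ for which $p_0$ is inadmissible and $p>p_0$. Suppose it has probability $b>0$. By the Cauchy–Schwarz inequality,
$$\frac v{6n}<\big(E[p-p_0\mid K\in\mathcal A]\big)^2\le v\,E[\chi\mid K,K'\in\mathcal A]\le\frac{v}{12n}\Big(1+\frac{\xi^2}{b^2}\Big).$$
Thus $b<\xi$. The case $p<p_0$ is the same. ∎

We apply the lemma as follows. Answer all $Q$ queries of an algorithm according to $P_0$. Its queries and its output $g$ are then independent of $K$. Append the query $\phi_g(x,y)=I\{x\in\Omega,\ g(x)=y\}$. With probability at least $1-2\xi(Q+1)$, all $Q+1$ answers are admissible for $P_K$.

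*Proof of Theorem 4:* Each informative point will lie in just one of $k$ hidden balls. A typical ambiguous point will lie in many of them, so its label noise affects all those balls. We hide the informative points by matching moments, in the spirit of Diakonikolas, Kane and Stewart (2017).

*Construction.* Put $\zeta=\eta/4$, $d=\lceil2/\zeta\rceil$ and $a_0=1/((d+1)(2+\kappa))$. Set
$$q=k^{-2\zeta},\qquad t=\frac h4n^{-1/(2+\kappa)},\qquad A=\frac12\Big(\frac{2t}{3h}\Big)^\kappa,\qquad \delta=k^{1-3\zeta}t .$$
Then $nAt^2\le1$, and $At$ is a positive constant times $n^{-\theta}$. All inequalities below are for large $n$.

Let $\Omega=\{0,1\}^{k\times k}$, and let $\mu_0$ make the entries independent with mean $q$. Entry $(i,j)$ has a center with sign $s_i=(-1)^i$ and subset $\{x:x_{ij}=1\}$. The hidden set $K=\{K_1,\dots,K_k\}$ consists of one independent uniform entry from each row.

Call $x$ *informative of type $i$* if $K_i$ is the only entry of $K$ at which $x$ equals one. Let $\sigma_i$ be the indicator of this event divided by its $\mu_0$-probability $q(1-q)^{k-1}$. Put
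$$\sigma=\frac1k\sum_i\sigma_i,\qquad \psi=\frac1k\sum_is_i\sigma_i ,$$
so that $|\psi|=\sigma$.

We use the orthonormal basis $H_S(x)=\prod_{j\in S}\frac{x_j-q}{\sqrt{q(1-q)}}$, indexed by sets $S$ of entries. With $b=\sqrt{q/(1-q)}$, each factor is $1/b$ or $-b$. The coefficient $\hat\sigma_i(S)$ is zero unless $S\subset K$, in which case
$$\hat\sigma_i(S)=(-b)^{|S|}\big(1-I\{K_i\in S\}/q\big).$$
Since $\sum_is_i=0$ and $kq\ge1$, it follows that
$$|\hat\sigma(S)|\le(2b)^{|S|},\qquad|\hat\psi(S)|\le\frac{(2b)^{|S|}}{kq}. \tag{5}$$
For a given $S$, both coefficients are the same for all $K\supset S$.

Let $R=\sum_{|S|\le d}\hat\sigma(S)H_S$. Then $|R|\le(2k+1)^d$, and $a<a_0$ gives $\delta|R|\le1/2$. On $\Omega\times\{-1,1\}$, define
$$P_K(x,y)=\frac{A\mu_0(x)}2\Big[1+ty+\delta\big(\sigma(x)-R(x)+y\psi(x)\big)\Big].$$
These masses are positive and sum to $A$. Define $P_0$ in the same way with $\delta=0$.

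*Membership in $\mathcal P_n(k)$.* On $\Omega$,
$$m=\frac{t+\delta\psi}{1+\delta\sigma-\delta R}.$$
At an uninformative point, $2t/3\le m\le2t\le\tau_n$. At an informative point of type $i$, we have $\delta\sigma\ge\delta e^{q(k-1)}/k\ge2$, so $s_im\ge1/2$. The choice of $A$ now gives (N).

The ball of radius two about the center of $K_i$ contains no point with $s_im<-\tau_n$. These $k$ balls cover everything except the points that vanish on $K$, which have mass at most $e^{-kq}$. Each center has mass at least $1/(2k^2)$. Hence
$$P_K[\gamma_n(\tau_n)>k]\le ke^{-n/(2k^2)}+ne^{-kq}\le1/n .$$

*Correlations.* Let $u=|K\cap K'|$. Apply Parseval's identity for each $y$, and use (5) with $(2b)^2\le8q$. This gives
$$\begin{aligned}\chi(K,K')&\le4A\delta^2\sum_{S\subset K\cap K'}\Big(\hat\sigma(S)^2I\{|S|>d\}+\hat\psi(S)^2\Big)\\&\le4A\delta^2\Big[\sum_{l>d}\frac{(8qu)^l}{l!}+\frac{e^{8qu}}{(kq)^2}\Big].\end{aligned}$$
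If $u\le k^\zeta$, then $(8qu)^{d+1}\le k^{-2}$ and $e^{8qu}\le2$, so the bracket is at most $4/(kq)^2$. In that case
$$\chi\le16At^2k^{-2\zeta}\le\frac1{12n}.$$
For every $u$ we have $\chi\le8A\delta^2e^{8qu}\le e^u$. Since $u$ is binomial with parameters $k$ and $1/k$,
$$E\Big(\chi-\frac1{12n}\Big)_+\le e^{-3k^\zeta}Ee^{4u}\le\exp(e^4-3k^\zeta).$$
Lemma 4 applies with $\xi^2=12n\exp(e^4-3k^\zeta)$. For $Q\le\exp(k^\zeta)$, we have $2\xi(Q+1)\to0$.

*Error.* With probability at least $1/2$, all answers are admissible, including the answer to $\phi_g$. Since $P_K\phi_g\le A$ and $\sqrt{A/n}\le n^{-\theta}$, we then have
$$P_K\phi_g\le P_0\phi_g+n^{-\theta}\le\frac A2(1+t)+n^{-\theta}.$$
The Bayes classifier satisfies
$$P_K\phi_{g^*}=\frac A2\big(1+E_{\mu_0}|t+\delta\psi|\big)\ge\frac A2(1+\delta-t).$$
Consequently
$$\mathcal E(g)\ge\frac{At}2\big(k^{1-3\zeta}-2\big)-n^{-\theta}\ge2k^{1-\eta}n^{-\theta}.$$
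Averaging over $K$ completes the proof. ∎

On this family, polynomially many queries do achieve $O(kn^{-\theta})$, by the list-prepending procedure studied by Tosh and Hsu (2022). For the current $g$ and each of the $k^2$ labelled balls $B(c,2)$, query
$$p_\pm=P[X\in B_e,\ g(X)\ne s_e,\ Y=\pm s_e].$$
If the answers imply $p_+-p_-\ge1/n$, put $e$ at the head of the list. This lowers $L$ by at least $1/n$, so it happens at most $n$ times. At termination every ball satisfies
$$p_+-p_-\le C\Big(\sqrt{\frac{p_++p_-}n}+\frac1n\Big)\le t(p_++p_-)+\frac{C'}{nt}.$$
That is, $\int_{B_e\cap\{g\ne s_e\}}(s_em-t)\,d\mu\le C'/(nt)$. Each hidden ball therefore contributes $O(1/(nt)+At)=O(n^{-\theta})$ to the excess error.

### 4.3 Example 3: Covering Only One Class

Under bounded noise, logarithmic covers of both classes give excess error $O(\log^2n/n)$. A cover of one class is not enough for efficient query algorithms. This adapts the phenomenon found by Feldman (2011) and Chen et al. (2020) to our setting.

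**Proposition** *For $0<\eta<1/2$ there is $c>0$ such that, for large $n$, some family of problems on a finite metric space has the following properties. In each problem $|m|\ge1/4$, and $\{m>0\}$ is a union of at most $\log_2n$ balls whose centers all occur in the first block with probability at least $1-1/n$. Every algorithm making at most $n^{c\log n}$ queries has $E\,\mathcal E(g)\ge n^{-\eta}$ on some member.*

*Proof:* Let $k=4\lfloor(\eta/4)\log_2n\rfloor$ and $N=\lfloor\sqrt n\rfloor$. Take $\Omega=\{0,1\}^{k\times N}$ with the uniform law $\mu_0$. Define the centers and $K$ as in Example 2, but make all signs positive.

Let $\sigma=2^kI\{x\text{ vanishes on }K\}$, and let $R$ be its part of degree at most $k/4$. Its nonzero coefficients are $\pm1$, so $|R|\le\sum_{l\le k/4}\binom kl\le2^{0.82k}$. With $\delta=2^{-0.9k}$, put
$$P_K(x,y)=\frac{\mu_0(x)}2\Big[\frac{2+y}4+\delta\big(\sigma(x)-R(x)\big)I\{y=-1\}\Big],$$
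and define $P_0$ with $\delta=0$. Uniformly on $\Omega$, the function $m$ tends to $-1$ where $x$ vanishes on $K$ and to $1/2$ elsewhere. The $k$ hidden balls thus have the stated properties.

We have $\chi=0$ when $|K\cap K'|\le k/4$, and always $\chi\le2\delta^22^k\le1$. Lemma 4 applies with $\xi^2=12n\,2^kN^{-k/4}$. For small $c$, all answers are therefore admissible with probability at least $1/2$.

In that event $P_K\phi_g\le3/8+n^{-1/2}$, whereas $P_K\phi_{g^*}\ge3/8+\delta/3$. Since $\delta\ge n^{-0.9\eta}$, the excess error is at least $2n^{-\eta}$. ∎

## 5. Discussion

The difference between efficient and exhaustive procedures lies in one term. With $k$ balls, exhaustive search has excess error at most of order $\omega(\tau)+k\log n/(n\tau)$, while our bound has $k\omega(\tau)$ in place of $\omega(\tau)$. The reason is visible in Lemma 2: an ambiguous point is charged once for each ball containing it. Example 2 shows that statistical query algorithms can be forced to pay nearly all of this charge. Under bounded noise the term vanishes.

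The computational lower bound has three restrictions. It concerns statistical queries, and so does not cover every polynomial-time algorithm. It takes $k$ to be a small power of $n$. It also uses covers that overlap on $\{|m|\le\tau_n\}$. Our upper bounds hold with the larger number $\gamma_n(0)$, but we have not determined the best efficient rate when $\theta<1$ and the two covers must be disjoint.

Our classifier resolves conflicts between balls by their order, whereas the original *cccd* classifier uses scaled dissimilarities. We make no claim about the rates of the original rule. The bound on the number of balls is for a step size matched to the noise, and only the error bound is proved for the step size selected from the data. The rule $\hat g^+$ may also list cells formed from balls and their complements.

Finally, all three classifiers $g_\lambda$, $\hat g$ and $\hat g^+$ use only comparisons of the form $\rho(X_i,z)<\rho(X_i,X_j)$. In the setting of Theorem 2, the numerical values of the dissimilarities therefore cannot improve the limiting error.
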